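\documentclass[11pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Dc}{\mathcal D}
\newcommand{\Ec}{\mathcal E}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Kc}{\mathcal K}
\newcommand{\Mc}{\mathcal M}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\ind}{\mathbf 1}

\title{The Price of Monotonicity in Quickest Change-point Detection\\ for Generalized Linear Models with Clipped Links}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much window-limited CUSUM with variational-inequality (VI) estimation can gain from a better monotone operator. The setting is Bernoulli or Poisson regression with a link clipped on both sides, covariates in the unit ball, and parameters of norm at most $R$. For a window of length $w$, let $R$ lie between a constant and $\sqrt w$ (Bernoulli) or $\sqrt w/\log^2w$ (Poisson). We construct a design with three unknown coefficients and a known offset on which exact solutions of every nondegenerate sample-average monotone VI over the parameter set have worst-case Kullback--Leibler risk at least of order $R/\sqrt w$. The operator may be tailored to the design and needs no smoothness, moment, or unbiasedness condition. The usual mean-residual operator attains this rate on every design, whereas maximum likelihood has risk $O(1/w)$ on ours. For fixed large $R$, information bounded below, and average run length $\gamma$, the best excess delay that monotone VIs can guarantee over all designs is of order $(\log\gamma)^{2/3}$. For Bernoulli responses, they can be uniformly first-order optimal exactly when $R=o(\sqrt{\log\gamma})$.
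\end{abstract}

\section{Introduction}

A detector that watches a regression relationship usually has to learn the new coefficients while it tests for a change. Window-limited CUSUM (WLCUSUM) \cite{xie2023} fits them on the last $w$ observations and inserts the fit into Page's recursion \cite{page1954}. The Kullback--Leibler (KL) risk of the fit is subtracted from the drift of the statistic, so a less accurate fit means a later alarm.

In a generalized linear model (GLM) with a noncanonical link, likelihood fitting can be nonconvex. Lee and Xie \cite{lee2026} therefore use the variational-inequality (VI) estimator of Juditsky and Nemirovski \cite{juditsky2019}, which minimizes the convex matching loss of \cite{auer1995}. They prove first-order optimality under a curvature condition. In their examples, their bounds give KL risk $O(1/w)$ for exact solutions, and hence an excess delay of $O(\sqrt{\log\gamma})$ at average run length $\gamma$.

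Clipped links are a main motivation for VI estimation \cite{zhu2025}, but their curvature can be arbitrarily small. The standard curvature-free rate is $R/\sqrt w$, where $R$ bounds the parameter norm \cite{kakade2011}. Lower bounds of this order for arbitrary estimators \cite{shamir2015}, and computational lower bounds for related problems \cite{diakonikolas2023}, do not explain such a rate in a well-specified model of fixed dimension. There one might hope to recover the rate $1/w$ by reweighting the observations, adding a penalty, changing the convex loss, or using a monotone operator that is not a gradient.

The closest earlier results concern convex functions of a margin or a residual. Convex margin losses can fail under random label noise \cite{long2010} and under adversarial labels \cite{bendavid2012,daniely2014,diakonikolas2020}; the hard distribution in these results may depend on the loss. Convex residual losses face a barrier in planted linear regression \cite{compton2026}. These results do not cover an arbitrary monotone operator chosen with full knowledge of a well-specified model, and we know of no earlier matching lower bound for that class.

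In this work, we show that no nondegenerate monotone operator improves the worst-case rate. The result holds for Bernoulli responses with $R\le\sqrt w$ and for Poisson responses with $R\le\sqrt w/\log^2w$, once $R$ exceeds a constant. One design, with $97$ points and three unknown coefficients, forces risk of order $R/\sqrt w$ on the exact solutions of all such VIs. Maximum likelihood has risk $O(1/w)$ on this design, uniformly in $R$. The proof combines a rigidity inequality for monotone vector fields with a parity relation among nearby parameters.

We then transfer the bound to sequential detection, allowing every window length and every threshold that meets the false-alarm constraint. This determines the worst-case order of the excess delay for fixed large $R$. For Bernoulli responses, it also determines how fast $R$ may grow before uniform first-order optimality is lost. As usual for minimax bounds, the hard design depends on the sample size or the false-alarm level.

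\section{Setup}

The observations $Z_t=(X_t,Y_t)$ are independent, and $X_t\in\R^d$ has law $Q$. Let $q_\mu$ be the Bernoulli or Poisson mass function with mean $\mu$. Under the parameter $\theta$, the response has conditional law
\[
 p_\theta(y\mid x)=q_{h(x^\top\theta)}(y),
\]
where the inverse link $h$ is known. The parameter equals a known $\theta_\infty$ up to time $\nu$ and an unknown $\theta_0\in\Theta$ afterwards. As in \cite{lee2026}, $\Theta$ is compact and convex and may exclude $\theta_\infty$. A \emph{model of radius $R\ge1$} is a choice of $(d,Q,\Theta,\theta_\infty)$ with $\|X\|\le1$ almost surely and $\|\theta\|\le R$ on $\Theta\cup\{\theta_\infty\}$.

Write $\kl(\mu,\mu')=D_{\rm KL}(q_\mu\|q_{\mu'})$ and
\[
 K(\theta,\theta')=\E_Q\kl\{h(X^\top\theta),h(X^\top\theta')\},\qquad I=K(\theta_0,\theta_\infty).
\]
Let $\Fc_t=\sigma(Z_1,\ldots,Z_t)$. The symbols $\P_\nu,\E_\nu$ refer to a change after time $\nu$, with $\nu=\infty$ for no change. Under the constraint $\E_\infty T\ge\gamma$, we measure a stopping time by Lorden's delay \cite{lorden1971} and by its excess over the first-order benchmark:
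\[
 \Dc(T)=\sup_{\nu\ge0}\operatorname*{ess\,sup}\E_\nu[(T-\nu)^+\mid\Fc_\nu],
 \qquad \Ec(T)=\Dc(T)-\frac{\log\gamma}{I}.
\]

\section{Adaptive-CUSUM based on monotone operators}

Fix a window length $w$ and, for each observation $z$, a map $\psi(z,\cdot):\Theta\to\R^d$. At time $t>w$, put $F_{t,w}(\theta)=w^{-1}\sum_{i=t-w}^{t-1}\psi(Z_i,\theta)$. We call $\widehat\theta\in\Theta$ a \emph{solution} if
\begin{equation}\label{eq:VI}
 \langle F_{t,w}(\theta),\theta-\widehat\theta\rangle\ge0\quad\text{for all }\theta\in\Theta.
\end{equation}
This is the weak, or Minty, form of the VI. For a monotone operator it includes every solution of the strong form, in which $F_{t,w}$ is evaluated at $\widehat\theta$. Taking $\psi$ to be a subgradient, it also includes every minimizer of an average of convex losses plus a convex penalty.

The choice in \cite{lee2026} is the \emph{mean-residual operator} $\psi(z,\theta)=x\{h(x^\top\theta)-y\}$. Following that paper, we say that a fit $\widehat\theta\in\Theta$ has numerical error $\epsilon_w\ge0$ if
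\[
 \langle F_{t,w}(\widehat\theta),\theta-\widehat\theta\rangle\ge-\epsilon_w\|\theta-\widehat\theta\|\quad\text{for all }\theta\in\Theta.
\]

Given $\Fc_{t-1}$-measurable estimates $\widehat\theta_{t-1}\in\Theta$ and a threshold $b>0$, WLCUSUM sets $S_w=0$ and
\begin{equation}\label{eq:cusum}
\begin{gathered}
 \ell_t=\log\frac{p_{\widehat\theta_{t-1}}(Y_t\mid X_t)}{p_{\theta_\infty}(Y_t\mid X_t)},\qquad
 S_t=S_{t-1}^++\ell_t,\\
 T_b=\inf\{t>w:S_t\ge b\}.
\end{gathered}
\end{equation}
A \emph{fixed-window rule} applies the same deterministic measurable map to every window. We write $\widehat\theta_w$ for a fit on $w$ post-change observations.

\section{Theoretical Guarantees}

We first record what the mean-residual operator achieves without curvature. We then give the matching lower bounds, first for information loss and then for delay. All proofs are in Appendix~\ref{app:proofs}.

\begin{assumption}[Clipped link]\label{ass:link}
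There are $z_-<z_+$ and $0<c<C$, with $C<1$ for Bernoulli responses, such that $h=c$ on $(-\infty,z_-]$ and $h=C$ on $[z_+,\infty)$. On $[z_-,z_+]$, all difference quotients of $h$ lie in an interval $[h_1,h_2]\subset(0,\infty)$.
\end{assumption}
\noindent Assumption~\ref{ass:link} is in force throughout. The positive constants $a,A,R_0,\gamma_0$ depend only on $h$ and the response family, and $a,A$ may change between occurrences. For example, $\E_0\ell_t^2\le A$ and
\begin{equation}\label{eq:kl}
 a(\mu-\mu')^2\le\kl(\mu,\mu')\le A(\mu-\mu')^2,\qquad \mu,\mu'\in[c,C].
\end{equation}

\begin{assumption}[Nondegenerate monotone operator]\label{ass:op}
The following hold.
\begin{enumerate}
\item[(i)] $\langle\psi(z,\theta)-\psi(z,\theta'),\theta-\theta'\rangle\ge0$ for all $z$ and all $\theta,\theta'\in\Theta$.
\item[(ii)] For some $x$ in the support of $Q$, the solution set for the window consisting of $w$ copies of $(x,0)$ has empty interior relative to $\Theta$.
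\end{enumerate}
\end{assumption}
\noindent Some condition like (ii) is needed, because every estimator solves the VI with $\psi\equiv0$. In the model constructed below, (ii) holds for the mean-residual operator and for every operator with unique solutions. The operator may depend on the model, on $w$, and on $\gamma$. It need not be continuous, integrable, centered at the true parameter, or a gradient.

\begin{theorem}[Curvature-free guarantee]\label{thm:upper}
In every model of radius $R$, a mean-residual fit with numerical error $\epsilon_w$ satisfies
\begin{equation}\label{eq:upper}
 \E_0K(\theta_0,\widehat\theta_w)\le AR\,(w^{-1/2}+\E_0\epsilon_w).
\end{equation}
Moreover, for each $I_0>0$ there are $a_0,A_0>0$ with the following property. Suppose $I\ge I_0$ and $R^2\le a_0\log\gamma$. Take $b=\log\gamma$, $w=\lceil(Rb)^{2/3}\rceil$, and a fixed-window mean-residual rule with $\E_0\epsilon_w\le w^{-1/2}$. Then
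\[
 \E_\infty T_b\ge\gamma,\qquad \Ec(T_b)\le A_0(R\log\gamma)^{2/3}.
\]
\end{theorem}

The rate in \eqref{eq:upper} is essentially that of \cite{kakade2011}, and its proof is standard. The main result is the following converse. For integers $n\ge3$, put
\[
 \lambda_n=1\ \text{(Bernoulli)},\qquad \lambda_n=\log n\ \text{(Poisson)}.
\]

\begin{theorem}[Information loss of every monotone VI]\label{thm:risk}
For all $R\ge R_0$ and $n\ge3$ there is a model $\Mc_{R,n}$ of radius $R$ with the following properties. The set $\Theta$ is a three-dimensional ball in $\R^4$, the law $Q$ has $97$ support points, and $a\le I\le A$ for every $\theta_0\in\Theta$.
\begin{enumerate}
\item[(i)] For every $w\le n$ and every $\psi$ satisfying Assumption~\ref{ass:op}, there is $\theta_0\in\Theta$ such that, with $\P_0$-probability at least $a$, every solution $\widehat\theta$ of \eqref{eq:VI} satisfies
\[
 K(\theta_0,\widehat\theta)\ge a\min\Big\{\frac R{\sqrt n},\frac1{\lambda_n^2}\Big\}.
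\]
\item[(ii)] For every $w\ge1$ and $\theta_0\in\Theta$, any maximum likelihood estimate over $\Theta$ satisfies $\E_0K(\theta_0,\widehat\theta_w)\le A/w$.
\end{enumerate}
\end{theorem}

Taking $n=w$ shows that the mean-residual operator is worst-case optimal among these operators, up to a constant, whenever $R_0\le R\le\sqrt w/\lambda_w^2$. Part (i) concerns all solutions at once, so no tie-breaking rule can avoid it. For Bernoulli responses and $R=\sqrt w$, the loss stays bounded away from zero while the likelihood loss is $O(1/w)$.

\begin{theorem}[Worst-case detection delay]\label{thm:delay}
Let $R\ge R_0$, $\gamma\ge\gamma_0$, and $n=\lceil\min\{(R\log\gamma)^{2/3},\log\gamma\}\rceil$. In $\Mc_{R,n}$, run \eqref{eq:cusum} with any $w\ge1$, any $b>0$, and any predictable choice of solutions for an operator satisfying Assumption~\ref{ass:op}. If $\E_\infty T_b\ge\gamma$, then some $\theta_0\in\Theta$ has
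\begin{equation}\label{eq:delay}
 \Ec(T_b)\ge a\min\Big\{(R\log\gamma)^{2/3},\frac{\log\gamma}{\lambda_n^2}\Big\}.
\end{equation}
In the same model, a fixed-window maximum likelihood rule with $b=\log\gamma$ and $w=\lceil\sqrt b\rceil$ has $\E_\infty T_b\ge\gamma$ and $\Ec(T_b)\le A\sqrt{\log\gamma}$ for every $\theta_0\in\Theta$.
\end{theorem}

The threshold in Theorem~\ref{thm:delay} is arbitrary, so exact calibration to the target run length does not help. For fixed $R\ge R_0$, Theorems~\ref{thm:upper} and~\ref{thm:delay} identify $(\log\gamma)^{2/3}$ as the optimal worst-case order.

\begin{corollary}[Range of uniform first-order optimality]\label{cor:first}
Let $R$ depend on $\gamma$, and let $\gamma\to\infty$.
\begin{enumerate}
\item[(i)] If $R=o(\sqrt{\log\gamma})$, the procedure of Theorem~\ref{thm:upper} has $\Dc(T_b)\le\{1+o(1)\}(\log\gamma)/I$, uniformly over models of radius $R$ and parameters with $I\ge I_0$.
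\item[(ii)] Suppose the responses are Bernoulli and $R\ge\tau\sqrt{\log\gamma}$ for a fixed $\tau\in(0,1]$. For large $\gamma$, every VI procedure in Theorem~\ref{thm:delay} has $\Dc(T_b)\ge(1+a\tau^{2/3})(\log\gamma)/I$ for some $\theta_0$ in the model of that theorem.
\end{enumerate}
\end{corollary}

\subsection{Three-coefficient example}\label{sec:example}

The model $\Mc_{R,n}$ has two ingredients. The first says that a monotone field is controlled at $24$ points by one component at each point. It is in the spirit of the local boundedness of monotone maps \cite{rockafellar1969} and of expansive motions in rigidity theory \cite{connelly2003}.

\begin{lemma}[Rigidity]\label{lem:rigid}
There are points $o_1,\ldots,o_{24}\in\R^3$ of norm at most $1/2$, whose convex hull has nonempty interior, and orthonormal frames $(e_{k1},e_{k2},e_{k3})$, with the following properties.
\begin{enumerate}
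\item[(i)] For an absolute constant $A_1$, every monotone map $v$ from the unit ball to $\R^3$ satisfies
\[
 \max_k\|v(o_k)\|\le A_1\max_k|\langle v(o_k),e_{k1}\rangle|.
\]
\item[(ii)] With $(m_{k1},\ldots,m_{k4})=(e_{k2},\,e_{k3},\,e_{k2}+e_{k3},\,e_{k2}-e_{k3})$,
\[
 \sigma:=\min_{k\ne k',\,l}|\langle o_{k'}-o_k,m_{kl}\rangle|\in(0,1].
\]
\end{enumerate}
\end{lemma}

The second ingredient adapts the classical fact that parity is not a linear threshold function \cite{minsky1969}. Consider the $16$ indices $j=(s,\alpha,\beta)$, where $s\in\{\pm(1,0),\pm(0,1)\}$ and $\alpha,\beta\in\{\pm1\}$. Define points and affine functions on $\R^3$ by
\begin{gather*}
 u^j=(\alpha\beta,\ s_1+\alpha,\ s_2+3\beta),\\
 g_1(u)=u_2+4,\qquad g_2(u)=u_3+6,\\
 g_3(u)=u_2+u_3-u_1,\qquad g_4(u)=u_2-u_3+u_1.
\end{gather*}
Say that $v\in\R^3$ \emph{fits} $j$ if $|g_l(v)^+-g_l(u^j)^+|\le1/50$ for $l=1,\ldots,4$.

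\begin{lemma}[Parity]\label{lem:parity}
Each $g_l(u^j)^+$ lies in $[0,10]$ and, for fixed $s$, depends on $\alpha$ alone or on $\beta$ alone. Suppose that $v^j$ fits $j$ for each $j$, and that $(U_j,V_j)\in\R\times\R^2$ satisfy
\[
 U_jv_1^j+\langle V_j,(v_2^j,v_3^j)\rangle\le0,\qquad
 \sum_{\alpha,\beta}\alpha\beta\,U_{(s,\alpha,\beta)}=0,\qquad
 \|V_j-V_{j'}\|\le\Delta
\]
for all $j,j',s$. Then $|U_j|\le375\Delta$ for every $j$.
\end{lemma}

We now place a long, thin copy of the points $u^j$ at each of the $24$ locations. Set
\begin{equation}\label{eq:scales}
 r=\frac R{10},\qquad \rho=\frac{\sigma r}4,\qquad
 \eta^2=a_1\min\Big\{\frac R{\sqrt n},\frac1{\lambda_n^2}\Big\}.
\end{equation}
The constant $a_1$ is chosen in the proof, and is small enough that $\eta\le1$ and $11\eta\le z_+-z_-$. Write parameters as $\theta=4(r,\vartheta)$ with $\vartheta\in\R^3$, so that the first coordinate supplies a known offset. Let $\Theta$ correspond to $\|\vartheta\|\le r$, and $\theta_\infty$ to $\vartheta=(2r,0,0)$.

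The $k$th \emph{local coordinates} $u$ of $\vartheta$ are defined by
\begin{equation}\label{eq:local}
 \vartheta=ro_k+\rho u_1e_{k1}+\eta(u_2e_{k2}+u_3e_{k3}).
\end{equation}
\emph{Cluster $k$} consists of the $16$ points $\vartheta_k^j$ with local coordinates $u^j$, and $\theta_k^j$ denotes the corresponding parameter. An affine function $\zeta(\vartheta)$ equals $x^\top\theta$ for the covariate $x=(\zeta(0)/r,\nabla\zeta)/4$. The design consists of the covariates $x_{kl}$ and $x_0$ obtained from
\[
 \zeta_{kl}(\vartheta)=z_-+\eta g_l(u)\quad(k\le24,\ l\le4),\qquad
 \zeta_0(\vartheta)=3r/2-\vartheta_1,
\]
where $u$ denotes the $k$th local coordinates. Each $x_{kl}$ has mass $\kappa$, and $x_0$ has the remaining mass. Here $\kappa>0$ is a constant with
\[
 96\kappa\le\tfrac12,\qquad 96\kappa\max_{\mu,\mu'\in[c,C]}\kl(\mu,\mu')\le I_*:=\tfrac12\kl(C,c).
\]

The two lemmas work against each other. By Lemma~\ref{lem:parity}, a VI can be accurate throughout cluster $k$ only if its operator nearly vanishes in the long direction $e_{k1}$ at the center of the cluster. By Lemma~\ref{lem:rigid}, a monotone operator cannot suppress its sampling noise in all $24$ long directions. Relative to the size of the operator, the tolerance is of order $\eta^2/R$, the noise is of order $w^{-1/2}$, and an inaccurate fit costs order $\eta^2$ in KL divergence.

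\subsection{Clipped-Poisson and clipped-logistic examples}

The clipped-Poisson model of \cite{lee2026} has $h(z)=\max\{c,\min(e^z,C)\}$. It satisfies Assumption~\ref{ass:link} for all $0<c<C$. For large $\gamma$, the upper and lower bounds on excess delay are both of order $(R\log\gamma)^{2/3}$ when
\[
 R_0\le R\le\sqrt{\log\gamma}/(\log\log\gamma)^3.
\]
The active-region condition of \cite{lee2026} can thus be dropped from the first-order guarantee. Without a uniform condition of that kind, however, no nondegenerate monotone operator guarantees an excess of order $\sqrt{\log\gamma}$.

For Bernoulli responses, take the logistic link clipped to $[c,C]\subset(0,1)$. The bounds then match for $R_0\le R\le\sqrt{a_0\log\gamma}$. From that scale on, every VI procedure in Theorem~\ref{thm:delay} is slower than the likelihood procedure by a factor bounded away from one, for some post-change parameter.

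\section{Conclusion}

For clipped links and the stated ranges of $R$, the slow rate of VI estimation is a consequence of monotonicity and already occurs with three unknown coefficients. The mean-residual operator is optimal in its class up to constants, both for information loss and for excess delay.

The lower bounds concern exact solutions over $\Theta$ of one operator fixed before the data arrive. They do not cover early stopping, operators rebuilt from earlier fits, or convex problems in a larger space followed by post-processing. The delay bound counts the initial window, as in \cite{lee2026}. We do not know whether the logarithmic factor for Poisson responses can be removed, or whether the results extend to links clipped on one side only.

\begin{thebibliography}{99}
\bibitem{xie2023} L.~Xie, G.~V. Moustakides, and Y.~Xie, ``Window-limited CUSUM for sequential change detection,'' \emph{IEEE Trans. Inf. Theory}, vol.~69, 2023.
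\bibitem{page1954} E.~S. Page, ``Continuous inspection schemes,'' \emph{Biometrika}, vol.~41, 1954.
\bibitem{lee2026} J.~Lee and Y.~Xie, ``Quickest change-point detection in generalized linear models with variational estimation,'' arXiv:2610.16616, 2026.
\bibitem{juditsky2019} A.~Juditsky and A.~Nemirovski, ``Signal recovery by stochastic optimization,'' \emph{Autom. Remote Control}, vol.~80, 2019.
\bibitem{auer1995} P.~Auer, M.~Herbster, and M.~K. Warmuth, ``Exponentially many local minima for single neurons,'' in \emph{NIPS}, 1995.
\bibitem{zhu2025} L.~Zhu, J.~Lee, and Y.~Xie, ``Beyond maximum likelihood: Variational inequality estimation for generalized linear models,'' arXiv:2511.03087, 2025.
\bibitem{kakade2011} S.~Kakade, A.~T. Kalai, V.~Kanade, and O.~Shamir, ``Efficient learning of generalized linear and single index models with isotonic regression,'' in \emph{NIPS}, 2011.
\bibitem{shamir2015} O.~Shamir, ``The sample complexity of learning linear predictors with the squared loss,'' \emph{J. Mach. Learn. Res.}, vol.~16, 2015.
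\bibitem{diakonikolas2023} I.~Diakonikolas, J.~Diakonikolas, D.~M. Kane, P.~Wang, and N.~Zarifis, ``Near-optimal bounds for learning Gaussian halfspaces with random classification noise,'' arXiv:2307.08438, 2023.
\bibitem{long2010} P.~M. Long and R.~A. Servedio, ``Random classification noise defeats all convex potential boosters,'' \emph{Mach. Learn.}, vol.~78, 2010.
\bibitem{bendavid2012} S.~Ben-David, D.~Loker, N.~Srebro, and K.~Sridharan, ``Minimizing the misclassification error rate using a surrogate convex loss,'' in \emph{ICML}, 2012.
\bibitem{daniely2014} A.~Daniely, N.~Linial, and S.~Shalev-Shwartz, ``The complexity of learning halfspaces using generalized linear methods,'' in \emph{COLT}, 2014.
\bibitem{diakonikolas2020} I.~Diakonikolas, V.~Kontonis, C.~Tzamos, and N.~Zarifis, ``Non-convex SGD learns halfspaces with adversarial label noise,'' arXiv:2006.06742, 2020.
\bibitem{compton2026} S.~Compton and T.~Schramm, ``Algorithms for adaptive and heteroskedastic linear regression at the computational threshold,'' arXiv:2608.18402, 2026.
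\bibitem{lorden1971} G.~Lorden, ``Procedures for reacting to a change in distribution,'' \emph{Ann. Math. Statist.}, vol.~42, 1971.
\bibitem{rockafellar1969} R.~T. Rockafellar, ``Local boundedness of nonlinear, monotone operators,'' \emph{Michigan Math. J.}, vol.~16, 1969.
\bibitem{connelly2003} R.~Connelly, E.~D. Demaine, and G.~Rote, ``Straightening polygonal arcs and convexifying polygonal cycles,'' \emph{Discrete Comput. Geom.}, vol.~30, 2003.
\bibitem{minsky1969} M.~Minsky and S.~Papert, \emph{Perceptrons}, MIT Press, 1969.
\bibitem{ledoux1991} M.~Ledoux and M.~Talagrand, \emph{Probability in Banach Spaces}, Springer, 1991.
\end{thebibliography}

\appendix
\section{Proofs}\label{app:proofs}

The upper bounds use two facts from \cite{lee2026}. First, $\E_\infty T_b\ge w+e^b$ for all predictable estimates \cite[Theorem~1]{lee2026}. Second, consider a fixed-window rule with $\E_0\ell_t^2\le M$, and put $\Kc_w=\E_0K(\theta_0,\widehat\theta_w)$. If $I_w=I-\Kc_w>0$, then
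\[
 \Dc(T_b)\le\frac{b+wI}{I_w}+\frac M{I_w^2}+\sqrt{\frac{M(b+wI)}{I_w^3}}.
\]
This is \cite[Theorem~3]{lee2026} with $I_w$ in place of its lower bound. The proof there uses the VI assumptions only to obtain that lower bound and the integrability of the increments, which here follows from Assumption~\ref{ass:link}. Since $I,M\le A$, we obtain
\begin{equation}\label{eq:transfer}
 \Dc(T_b)\le b/I+A_0(b\Kc_w+w+\sqrt b)\quad\text{if }I\ge I_0\text{ and }\Kc_w\le I/2,
\end{equation}
where $A_0$ also depends on $I_0$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $H(z)=\int_0^zh$. The mean-residual operator is the gradient of the convex function
\[
 \Phi_w(\theta)=\frac1w\sum_{i=1}^w\{H(X_i^\top\theta)-Y_iX_i^\top\theta\}.
\]
Hence $\Phi_w(\widehat\theta_w)-\Phi_w(\theta_0)\le\langle\nabla\Phi_w(\widehat\theta_w),\widehat\theta_w-\theta_0\rangle\le2R\epsilon_w$. Since $h$ is nondecreasing and $h_2$-Lipschitz,
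\[
 H(z)-H(z_0)-h(z_0)(z-z_0)\ge\{h(z)-h(z_0)\}^2/(2h_2).
\]
With $\Phi=\E_0\Phi_w$, this and \eqref{eq:kl} give $\Phi(\theta)-\Phi(\theta_0)\ge aK(\theta_0,\theta)$.

The function $H$ is $C$-Lipschitz. Apply symmetrization and contraction \cite[Theorem~4.12]{ledoux1991} to the $H$ term, and Cauchy--Schwarz to the linear term. This yields
\[
 \E_0\sup_\Theta|\Phi_w-\Phi|\le\frac{R\{4C+(\E_0Y^2)^{1/2}\}}{\sqrt w}.
\]
The three bounds together prove \eqref{eq:upper}. For the stated window, $\Kc_w\le A(R^2/b)^{1/3}$, which is at most $I_0/2$ when $a_0$ is small. Now apply \eqref{eq:transfer}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rigid}]
Take a nondegenerate tetrahedron with vertices $\omega_0,\ldots,\omega_3$ of norm at most $1/4$. Through each vertex draw three lines that have linearly independent directions and meet the interior of the tetrahedron. On each line, choose two points close to the vertex and on opposite sides of it. This gives $24$ distinct points $o_k$ of norm at most $1/2$, whose convex hull contains the tetrahedron. Let $e_k^\circ$ be a unit direction of the line used for $o_k$.

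Let $v$ be monotone and put $\tau=\max_k|\langle v(o_k),e_k^\circ\rangle|$. The component of $v$ along a line is monotone on that line. Each vertex lies between two chosen points on each of its lines, so three independent components of $v(\omega_i)$ are at most $\tau$ in absolute value. Thus $\|v(\omega_i)\|\le A\tau$.

Fix $k$ and put $y_i=\langle v(o_k),\omega_i-o_k\rangle$. Monotonicity gives
\[
 y_i\le\langle v(\omega_i),\omega_i-o_k\rangle\le A\tau.
\]
The line used for $o_k$ contains a point $\sum_it_i\omega_i$ with fixed weights $t_i>0$ summing to one. The vector $\sum_it_i\omega_i-o_k$ is parallel to $e_k^\circ$ and has length at most one, so $\sum_it_iy_i\ge-\tau$. It follows that $|y_i|\le A\tau$ for all $i$. The vectors $\omega_i-o_k$ span $\R^3$. Therefore $\max_k\|v(o_k)\|\le A'\tau$ for an absolute constant $A'$.

If $\|e_{k1}-e_k^\circ\|\le1/(2A')$ for all $k$, then
\[
 \max_k\|v(o_k)\|\le A'\max_k|\langle v(o_k),e_{k1}\rangle|+\tfrac12\max_k\|v(o_k)\|,
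\]
which is (i) with $A_1=2A'$. Each equation $\langle o_{k'}-o_k,m_{kl}\rangle=0$ defines a Haar-null set of frames. We can therefore choose such frames with $\sigma>0$. Finally, $\sigma\le\|o_2-o_1\|\le1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:parity}]
At $u^j$ we have $g_1=s_1+\alpha+4\in[2,6]$ and $g_2=s_2+3\beta+6\in[2,10]$. Moreover,
\[
\begin{array}{lll}
 \beta=1: & g_3=3+s_1+s_2\in[2,4], & g_4=s_1-s_2+2\alpha-3\le0,\\[2pt]
 \beta=-1: & g_4=3+s_1-s_2\in[2,4], & g_3=s_1+s_2+2\alpha-3\le0.
\end{array}
\]
This proves the first assertion.

The three functions that are positive at $u^j$ are also positive at $v^j$, and their values differ by at most $1/50$. Hence the last two coordinates of $v^j-u^j$ are at most $1/50$ in absolute value, and $|v_1^j-\alpha\beta|\le3/50$. Put $y_j=(v_2^j,v_3^j)/|v_1^j|$. Since $\|s+(\alpha,3\beta)\|\le\sqrt{17}$,
\[
 \|y_j-s-(\alpha,3\beta)\|\le\frac{\sqrt2+3\sqrt{17}}{47}<\frac12,\qquad \|y_j\|\le5.
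\]
Dividing the first hypothesis by $|v_1^j|$ gives
\begin{equation}\label{eq:divided}
 \alpha\beta\,U_j+\langle V_j,y_j\rangle\le0.
\end{equation}

Let $V$ be any one of the $V_j$, and choose $s$ with $\langle V,s\rangle\ge\|V\|/\sqrt2$. Sum \eqref{eq:divided} over the four indices with this $s$. The terms in $U_j$ cancel, and $\sum y_j$ is within distance $2$ of $4s$. Thus
\[
 (2\sqrt2-2)\|V\|\le\Big\langle V,\sum y_j\Big\rangle\le\sum\langle V-V_j,y_j\rangle\le20\Delta.
\]
So every $V_j$ has norm at most $25\Delta$, and \eqref{eq:divided} gives $\alpha\beta\,U_j\le125\Delta$. For each $s$ these four numbers sum to zero, so each is at least $-375\Delta$.
\end{proof}

Two further lemmas let us avoid moment conditions on $\psi$. The first is a standard characteristic-function argument.

\begin{lemma}[Small sums]\label{lem:small}
Let $Z_1,\ldots,Z_w$ be i.i.d.\ with mass function $P$ on a countable set. Let $f$ be a real function, $\tau>0$, and $0<\delta\le1/6$. If $\P\{|\sum_if(Z_i)|>\tau\}\le\delta$, then
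\[
 \sum_{z:\,P(z)>3\delta/w}P(z)f(z)^2\le\frac{30\tau^2}{\delta w}.
\]
\end{lemma}
\begin{proof}
Let $\varphi$ be the characteristic function of $f(Z_1)$. For $|s|\le\delta/\tau$,
\[
 |1-\varphi(s)^w|\le|s|\tau+2\delta\le3\delta\le1/2.
\]
By continuity and $\varphi(0)=1$, we have $\varphi=\exp\{w^{-1}\operatorname{Log}(\varphi^w)\}$ on this interval. The exponent has nonpositive real part and modulus at most $6\delta/w$. Hence
\[
 \E[1-\cos\{sf(Z_1)\}]\le6\delta/w,\qquad |s|\le\delta/\tau.
\]
If $P(z)>3\delta/w$, then $|f(z)|<\pi\tau/\delta$, since otherwise $s=\pi/|f(z)|$ would violate this bound. Now take $s=\delta/\tau$ and use $1-\cos x\ge2x^2/\pi^2$ for $|x|\le\pi$.
\end{proof}

\begin{lemma}[Coupling]\label{lem:couple}
Let $w\le n$. There are an integer $J\ge0$ and a nondecreasing random function $Y(\mu)\sim q_\mu$, $\mu\in[c,C]$, such that
\begin{equation}\label{eq:mass}
 q_\mu(y)\ge aq_c(y),\qquad q_c(y)\ge a/w\qquad(0\le y\le J).
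\end{equation}
Suppose also that $c'=c(1+\xi)\in[c,C]$ with $\xi\lambda_n\le a$. Then, for $\mu\in[c,c']$ and $y\le J$,
\begin{align}
 \P\{Y(\mu)=y,\ Y(c)\ne Y(c')\}&\le A\xi(1+y)q_c(y),\label{eq:differ}\\
 \P\{Y(c')>J,\ Y(c)\ne Y(c')\}&\le A\xi\lambda_n/w.\label{eq:tail}
\end{align}
\end{lemma}
\begin{proof}
For Bernoulli responses, take $J=1$ and $Y(\mu)=\ind\{U\le\mu\}$ with $U$ uniform. All masses are bounded below and $\P\{Y(c)\ne Y(c')\}=c\xi$, which proves the claims.

For Poisson responses, let $Y$ be a unit-rate Poisson process, and let $J$ be the largest integer with $c^J/J!\ge1/w$. The sequence $c^y/y!$ is log-concave and starts at one, so it is at least $1/w$ for $y\le J$. Also $q_\mu\ge e^{-C}q_c$. This proves \eqref{eq:mass}. From $c^y/y!\le e^{2c}2^{-y}$ we get $J+1\le A\lambda_n$, so we may assume $\xi(J+1)\le1$.

Given $Y(\mu)=y$, the probability of a point in $(c,c']$ is at most $y(1-c/\mu)+c'-\mu\le\xi(y+c)$. Since $q_\mu(y)\le(1+\xi)^yq_c(y)\le e\,q_c(y)$ for $y\le J$, this proves \eqref{eq:differ}. The same conditioning at $\mu=c'$ bounds the probability in \eqref{eq:tail} by
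\[
 \xi\sum_{y>J}yq_{c'}(y)=\xi c'\,\P\{Y(c')\ge J\}\le\frac{\xi(c')^{J+1}}{J!}\le\frac{e\,\xi(J+1)}w.
\]
The last step uses the maximality of $J$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:risk}]
We use the model of Section~\ref{sec:example}. Until $a_1$ is fixed, the other constants do not depend on it.

\emph{Properties of the design.} The gradient of $\zeta_{kl}$ differs from $m_{kl}$ by a vector of norm at most $\eta/\rho$. Hence
\[
 |\zeta_{kl}(\vartheta)-\langle\vartheta-ro_k,m_{kl}\rangle|\le A\qquad(\|\vartheta\|\le r).
\]
For $R_0$ large, each of the $97$ affine functions satisfies $|\zeta(0)|\le3r$ and $\|\nabla\zeta\|\le2$, so each covariate has norm at most one. All parameters have norm at most $4\sqrt5\,r\le R$. Also $\|\vartheta_k^j-ro_k\|\le\rho+5\eta\le r/2$, so the clusters lie in $\Theta$.

For $k'\ne k$ and $R_0$ large,
\[
 |\zeta_{k'l}(\vartheta_k^j)-r\langle o_k-o_{k'},m_{k'l}\rangle|\le\sqrt2(\rho+5\eta)+A\le\sigma r/2.
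\]
Thus $\zeta_{k'l}$ has constant sign on cluster $k$, and its modulus there is at least $\sigma r/2\ge\max|z_\pm|$. Similarly, the mean at $x_0$ is $C$ on all of $\Theta$ and $c$ at $\theta_\infty$. Consequently, \emph{only the means at $x_{k1},\ldots,x_{k4}$ vary within cluster $k$}, and these equal $h\{z_-+\eta g_l(u^j)^+\}$. The choice of $\kappa$ gives
\begin{equation}\label{eq:drift}
 K(\theta,\theta')\le I_*\le K(\theta,\theta_\infty)\le A,\qquad\theta,\theta'\in\Theta.
\end{equation}

\emph{Choice of a cluster.} Let $\bar\psi(z,\vartheta)$ denote the last three coordinates of $\psi(z,\theta)$. It is monotone in $\vartheta$ and determines the solutions of \eqref{eq:VI}. With $J$ from Lemma~\ref{lem:couple}, define
\begin{gather*}
 N(z)=\max_k\|\bar\psi(z,ro_k)\|,\qquad f_k(z)=\langle\bar\psi(z,ro_k),e_{k1}\rangle,\\
 P_*(x,y)=Q(x)q_c(y)\ind\{y\le J\},\qquad \bar N^2=\sum_zP_*(z)N(z)^2.
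\end{gather*}
The last sum has finitely many nonzero terms.

We claim that $\bar N>0$. Otherwise, for every $z=(x,0)$ with $x$ in the design, $\bar\psi(z,\cdot)$ vanishes at all points $ro_k$. Monotonicity then gives $\langle\bar\psi(z,\vartheta),\vartheta-ro_k\rangle\ge0$ for all $k$. This forces $\bar\psi(z,\vartheta)=0$ in the interior of their convex hull. Zeros of a monotone operator are solutions, which contradicts Assumption~\ref{ass:op}(ii).

Lemma~\ref{lem:rigid} gives $N(z)^2\le A_1^2\sum_kf_k(z)^2$ for each $z$. We may therefore fix $k$ with
\begin{equation}\label{eq:noisy}
 \sum_zP_*(z)f_k(z)^2\ge\bar N^2/(24A_1^2).
\end{equation}
By \eqref{eq:mass}, there is a constant $\delta\in(0,1/6]$ such that the law $P$ of one observation, under any parameter, satisfies
\begin{equation}\label{eq:heavy}
 P(z)\ge aP_*(z)>3\delta/w\quad\text{whenever }P_*(z)>0.
\end{equation}

\emph{Coupling the sixteen windows.} Draw $X_1,\ldots,X_w$ from $Q$ and, independently, i.i.d.\ copies $Y_i(\cdot)$ of the function in Lemma~\ref{lem:couple}. Put
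\[
 Y_i^j=Y_i\{h(X_i^\top\theta_k^j)\},\qquad Z_i^j=(X_i,Y_i^j),\qquad G^j=\sum_{i=1}^w\bar\psi(Z_i^j,ro_k).
\]
For each $j$, the $Z_i^j$ form a post-change window with parameter $\theta_k^j$. Fix $s$ and $i$. By Lemma~\ref{lem:parity} and the properties of the design, $Z_i^{(s,\alpha,\beta)}$ depends on $\alpha$ alone or on $\beta$ alone. Hence, on every outcome,
\begin{equation}\label{eq:xor}
 \sum_{\alpha,\beta}\alpha\beta\,G^{(s,\alpha,\beta)}=0\quad\text{for each }s.
\end{equation}

Let $c'=h(z_-+10\eta)=c(1+\xi)$. Then $\xi\le A\eta$ and $\xi\lambda_n\le A\sqrt{a_1}$, so Lemma~\ref{lem:couple} applies when $a_1$ is small. Let $B_i$ be the event that $X_i\in\{x_{k1},\ldots,x_{k4}\}$ and $Y_i(c)\ne Y_i(c')$. Outside $B_i$, the observations $Z_i^j$ coincide for all $j$. Define
\[
 W=\sum_{i,j}N(Z_i^j)\,\ind\{B_i,\ Y_i^j\le J\}.
\]
By \eqref{eq:differ} and Cauchy--Schwarz,
\[
 \E W\le Aw\eta\sum_{x,y}P_*(x,y)(1+y)N(x,y)\le Aw\eta\bar N.
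\]
By \eqref{eq:tail}, the probability that some $i$ has both $B_i$ and $Y_i(c')>J$ is at most $A\sqrt{a_1}$, which we make at most $\delta/4$. If there is no such $i$, then $\|G^j-G^{j'}\|\le W$ for all $j,j'$. Markov's inequality now shows that, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:close}
 \max_{j,j'}\|G^j-G^{j'}\|\le Aw\eta\bar N/\delta.
\end{equation}

\emph{Failure at one parameter.} Call window $j$ successful if some solution for it has $k$th local coordinates $v^j$ that fit $j$. Suppose that each window is successful with probability at least $1-\delta/32$. Then, with probability at least $1-\delta$, all sixteen are successful and \eqref{eq:close} holds. On this event, put
\[
 U_j=\rho\langle G^j,e_{k1}\rangle,\qquad V_j=\eta\big(\langle G^j,e_{k2}\rangle,\langle G^j,e_{k3}\rangle\big).
\]
Testing \eqref{eq:VI} at $\vartheta=ro_k$ and using \eqref{eq:local} gives $U_jv_1^j+\langle V_j,(v_2^j,v_3^j)\rangle\le0$. The other hypotheses of Lemma~\ref{lem:parity} follow from \eqref{eq:xor} and \eqref{eq:close}, with $\Delta=Aw\eta^2\bar N/\delta$. Since $\rho=\sigma R/40$, each $j$ satisfies
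\[
 \Big|\sum_{i=1}^wf_k(Z_i^j)\Big|=\frac{|U_j|}\rho\le\tau:=\frac{Aw\eta^2\bar N}{\delta R}.
\]
Apply Lemma~\ref{lem:small} to any one of the windows. Together with \eqref{eq:noisy}, \eqref{eq:heavy}, \eqref{eq:scales}, and $w\le n$, it yields
\[
 a\bar N^2\le\frac{30\tau^2}{\delta w}\le\frac{Aw\eta^4}{\delta^3R^2}\,\bar N^2\le\frac{Aa_1^2}{\delta^3}\,\bar N^2.
\]
Fix $a_1$ so small that this is impossible. Then some window $j$ is unsuccessful with probability greater than $\delta/32$.

Take $\theta_0=\theta_k^j$. When the window is unsuccessful, the local coordinates $v$ of any solution satisfy $|g_l(v)^+-g_l(u^j)^+|>1/50$ for some $l$. Recall that $g_l(u^j)^+\le10$ and $11\eta\le z_+-z_-$. The fitted and true means at $x_{kl}$ therefore differ by at least $h_1\eta/50$. By \eqref{eq:kl}, the KL loss is at least $a\eta^2$. This proves (i).

\emph{Maximum likelihood.} Let $n_x$ be the number of observations at $x$, and let $\bar Y_x$ be their mean response. Let $\mu_x$ and $\widehat\mu_x$ be the true and fitted means. Maximizing the likelihood is equivalent to minimizing $\sum_xn_x\kl\{\bar Y_x,h(x^\top\theta)\}$, where terms with $n_x=0$ are omitted. Let $\Lambda$ be the value of this sum at $\theta_0$. Both families satisfy
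\[
 (\sqrt y-\sqrt\mu)^2\le\kl(y,\mu)\le(y-\mu)^2/\operatorname{Var}(q_\mu)
\]
for every possible sample mean $y$. The right inequality gives $\E_0[\Lambda\mid X_1,\ldots,X_w]\le97$. The left inequality, applied at $\mu_x$ and $\widehat\mu_x$, gives $n_x(\sqrt{\widehat\mu_x}-\sqrt{\mu_x})^2\le4\Lambda$. Since the means are bounded,
\[
 (\widehat\mu_x-\mu_x)^2\le A(\Lambda+1)/(n_x+1).
\]
The binomial count satisfies $\E(n_x+1)^{-1}\le1/\{wQ(x)\}$. Multiplying by $Q(x)$, summing over the $97$ points, and using \eqref{eq:kl} proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:delay}]
Write $L=\log\gamma$ and $T=T_b$, and fix $\theta_0\in\Theta$. Let $k_t$ be the infimum of $K(\theta_0,\cdot)$ over the solutions at time $t$. It is a fixed function of $Z_{t-w},\ldots,Z_{t-1}$, and $0\le k_t\le I$ by \eqref{eq:drift}. Put $\bar k=\E_0k_t$. We first show that
\begin{equation}\label{eq:claim}
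 \E_0T-L/I\ge\min\big\{L/I,\ \max(w,aL\bar k)-A\sqrt L\big\}.
\end{equation}
We may assume $\E_0T\le2L/I$. Then $w\le2L/I_*\le\gamma/2$ for $\gamma_0$ large.

\emph{The threshold.} We claim that $b\ge L-A\sqrt L$. Assume $b<L$, fix $s\ge w$, and put $m=\lceil2L/I_*\rceil$. Let $\widetilde\P$ agree with $\P_\infty$ up to time $s$, and afterwards draw $X_t$ from $Q$ and $Y_t$ from $p_{\widehat\theta_{t-1}}(\cdot\mid X_t)$. Under $\widetilde\P$, the increment $\ell_t$ has conditional mean $K(\widehat\theta_{t-1},\theta_\infty)\ge I_*$ and conditional second moment at most $A$.

Put $\Sigma_t=\sum_{i=s+1}^t\ell_i$. For $\gamma_0$ large, Chebyshev's inequality and a union bound give
\[
 \widetilde\P\Big\{\Sigma_{s+m}\ge L,\ \max_{s<t\le s+m}|\ell_t|\le A\sqrt L\ \Big|\ \Fc_s\Big\}\ge\frac12.
\]
Let $\tau$ be the first $t>s$ with $\Sigma_t\ge b$. On the displayed event, $\tau\le s+m$ and $\Sigma_\tau\le b+A\sqrt L$. The process $e^{\Sigma_t}$ is the likelihood ratio of $\widetilde\P$ to $\P_\infty$. Changing measure at $\tau\wedge(s+m)$ therefore gives
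\[
 \P_\infty(\tau\le s+m\mid\Fc_s)\ge\tfrac12e^{-b-A\sqrt L}.
\]
Since $S_t\ge\Sigma_t$ for $t>s$, we have $T\le\tau$. Applying the bound at $s=w,w+m,\ldots$ yields
\[
 \gamma\le\E_\infty T\le w+2me^{b+A\sqrt L}.
\]
The claim follows from $w\le\gamma/2$ and $m\le AL$.

\emph{The drift.} Under $\P_0$, \eqref{eq:drift} shows that
\[
 0\le\E_0[\ell_t\mid\Fc_{t-1}]=I-K(\theta_0,\widehat\theta_{t-1})\le I-k_t.
\]
Let $M_t$ be the martingale formed from the centered increments, with $M_w=0$. Since $S_T=\max_{w\le s<T}\sum_{t=s+1}^T\ell_t$,
\[
 b\le S_T\le\sum_{t=w+1}^T(I-k_t)+2\max_{w\le t\le T}|M_t|.
\]
By Doob's inequality, the last term has expectation at most $A\sqrt{\E_0T}\le A\sqrt L$.

We next use the delayed Wald identity of \cite{xie2023,lee2026}. The event $\{T\ge t-w\}$ belongs to $\Fc_{t-w-1}$ and is independent of $k_t$. Hence $\E_0\sum_{t=w+1}^{T+w}k_t=\bar k\,\E_0T$. The last $w$ terms sum to at most $wI$, so
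\[
 \E_0\sum_{t=w+1}^Tk_t\ge(\bar k\,\E_0T-wI)^+.
\]
Combining these bounds with the threshold estimate gives
\[
 I\,\E_0T\ge L-A\sqrt L+\max\{wI,\ \bar k\,\E_0T\}.
\]
In particular $\E_0T\ge L/(2I)$ for $\gamma_0$ large. Since $I_*\le I\le A$, this proves \eqref{eq:claim}.

\emph{The two window ranges.} Let $\Xi=\min\{(RL)^{2/3},L/\lambda_n^2\}$. Then $\Xi\le\min\{n,L\}$. Since $n\le L+1$, we also have $\Xi/\sqrt L\to\infty$ as $\gamma\to\infty$, uniformly in $R$.

If $w>n$, then \eqref{eq:claim} gives $\E_0T-L/I\ge a\Xi$ for every $\theta_0$. If $w\le n$, take $\theta_0$ from Theorem~\ref{thm:risk}(i). Using $n\le2(RL)^{2/3}$, we get
\[
 L\bar k\ge aL\min\{R/\sqrt n,\lambda_n^{-2}\}\ge a\Xi,
\]
and the same conclusion follows for this $\theta_0$. As $\Dc(T)\ge\E_0T$, this proves \eqref{eq:delay}.

For maximum likelihood, Theorem~\ref{thm:risk}(ii) gives $\Kc_w\le A/\sqrt L\le I_*/2$. The last assertion follows from \eqref{eq:transfer} with $I_0=I_*$ and from $\E_\infty T_b\ge e^b$.
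\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:first}]
Divide the excess-delay bounds by $(\log\gamma)/I$. Theorem~\ref{thm:upper} gives a relative excess of order at most $(R^2/\log\gamma)^{1/3}$, which proves (i). For Bernoulli responses, $\lambda_n=1$ and $I\ge I_*$ in $\Mc_{R,n}$. Theorem~\ref{thm:delay} then gives a relative excess of at least $a\min\{(R^2/\log\gamma)^{1/3},1\}\ge a\tau^{2/3}$, which proves (ii).
\end{proof}

\end{document}
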